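\documentclass[a4paper,oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,indentfirst}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Dynamic programming and strong duality for recursive optimal control problems with varying terminal time}
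\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study a controlled forward-backward system with a multidimensional backward equation, stopped when the mean of a function of the forward state first reaches a given level. The control set is compact and the coefficients are deterministic, continuous and Lipschitz in the states. No convexity, monotonicity or nondegeneracy is assumed. For a fixed horizon, the closure of the set of attainable costs and backward states is convex. The associated dual value function, which has the adjoint variable of the backward equation as an additional state, is the unique viscosity solution of polynomial growth of a scalar Isaacs equation with a continuous Hamiltonian. If the terminal and constraint functions have two bounded continuous derivatives, we obtain a min-max formula for the value of the varying terminal time problem. It holds for almost every level, and for every level that admits a transversal optimal control. Under a further $C^1$ assumption, such a control minimizes a Lagrangian globally at every time, with the adjoint process as weight. The formula can fail for running costs that are quadratic in $Z$.

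\section{Introduction}

A recursive optimal control problem on a fixed interval $[0,T]$ asks for a control $u(\cdot)$ that minimizes
\begin{equation}\label{classical}
\E\Big[\int_0^T l\big(t,X^u(t),Y^u(t),Z^u(t),u(t)\big)dt+\beta(X^u(T))\Big]+\gamma(Y^u(0)).
\end{equation}
Here $X^u$ is a controlled diffusion, and $(Y^u,Z^u)$ solves a controlled backward stochastic differential equation (BSDE) in $\R^m$ with terminal value $\Psi(X^u(T))$.

Necessary conditions for such problems go back to Peng \cite{peng93}; see Hu \cite{hu} for nonconvex control sets. Dynamic programming is less complete. When $m=1$ and the cost is $Y^u(0)$ alone, the comparison theorem for BSDEs leads to a Hamilton--Jacobi--Bellman (HJB) equation \cite{peng92}, also for exit times \cite{bn}. When $m>1$, or when an ordinary expectation is added to $Y^u(0)$, Bellman's principle fails in general. Karnam, Ma and Zhang \cite{kmz} replace the value by the set of attainable backward states. In the spirit of stochastic target problems \cite{st}, they describe it as the zero set of an auxiliary value function. There $Z$ is an unbounded control and the Hamiltonian may be infinite. \.{I}\c{s}eri and Zhang \cite{iz} derive a set valued HJB equation and develop its theory of classical solutions. From a classical solution they construct moving weights that restore time consistency.

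Yang \cite{yang20} proposed to end the problem at the deterministic but control dependent time
\begin{equation}\label{tau}
\tau^u=\inf\big\{t\in[0,T]:\ \E[\Phi(X^u(t))]\ge\alpha\big\}\wedge T,
\end{equation}
and applied this to mean-variance investment in \cite{yang22}. Wang and Yang \cite{wy} combined \eqref{tau} with the cost \eqref{classical} and derived a maximum principle for convex control sets. Shi and Yang \cite{sy} treated nonconvex control sets without a backward equation. These works give necessary conditions. They leave open how to determine the value, and how to tell an optimal control from another extremal. For nonrecursive costs and a fixed horizon, expectation constraints can be handled by duality \cite{pfeiffer,ptz} or by an additional state \cite{bei,bgmp}. In the problem of \cite{wy}, a multiplier for \eqref{tau} adds an ordinary expectation to the recursive cost. So the difficulty described above appears even when $m=1$.

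We work with a compact control set and deterministic Lipschitz coefficients, and obtain three results.

(\textbf{i}) For a fixed horizon, the closed attainable set is convex, and a dual value function $w(t,x,q)$ is the unique viscosity solution of polynomial growth of one scalar equation with a finite and continuous Hamiltonian (Theorem \ref{thmA}). The generator may couple all components of $Y$ and $Z$, and the diffusion may be controlled and degenerate. We know of no earlier characterization of this kind for controlled multidimensional BSDEs.

(\textbf{ii}) If $\Psi$, $\beta$ and $\Phi$ have two bounded continuous derivatives, the varying terminal time problem has no duality gap for almost every $\alpha$. Its value is a min-max of solutions of that equation (Theorem \ref{thmB}).

(\textbf{iii}) If the data are also $C^1$ in $(y,z)$, the adjoint process $q(\cdot)$ of \cite{peng93,wy} is a global multiplier. An optimal control that does not reach the level tangentially minimizes the $q(t)$-weighted Lagrangian among all continuations, at every time $t$ (Theorem \ref{thmC}). No smoothness of $w$ is needed.

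Several ingredients have precedents. Multipliers serve as state variables in the work of Dumas, Uppal and Wang \cite{duw} on concave recursive utilities, and of Marcet and Marimon \cite{mm} on contracts in discrete time. The role of lotteries in the latter theory is studied in \cite{ck,skz}. Pfeiffer \cite{pfeiffer} uses a short initial piece of the Brownian path as a lottery to convexify sets of attainable laws. Writing a Lipschitz nonlinearity as a min-max of affine functions is a device of Evans and Souganidis \cite{es}. The main new steps here are the derivation of the equation for a nonconvex generator that depends on $Z$, and its comparison principle. Our assumptions do not include the random coefficients, unbounded controls and quadratic running costs allowed in \cite{wy}. Example \ref{exquad} shows that quadratic growth in $Z$ can create a duality gap.

Section \ref{sec2} formulates the problem and states the theorems. Section \ref{sec3} contains the lemmas. The theorems are proved in Section \ref{sec4}, which ends with two examples, and Section \ref{sec5} concludes.

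\section{The control problem with varying terminal time}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion. For $t\in[0,T]$, let $(\cF^t_s)_{s\ge t}$ be the augmented filtration generated by $W(\cdot)-W(t)$, and let $\cU^t$ be the set of $U$-valued processes on $[t,T]$ that are progressively measurable for it. Vectors and matrices carry the Euclidean inner product, written with a dot. We put $\sgn v=v/|v|$ and $\sgn0=0$. The minimum over an empty set is $+\infty$.

For a horizon $\tau\in(0,T]$, a point $(t,x)\in[0,\tau]\times\R^n$ and $u\in\cU^t$, consider
\begin{equation}\label{system}
\begin{cases}
dX(s)=f(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),& X(t)=x,\\
-dY(s)=g(s,X(s),Y(s),Z(s),u(s))ds-Z(s)dW(s),& Y(\tau)=\Psi(X(\tau)),
\end{cases}
\end{equation}
where $Y\in\R^m$ and $Z\in\R^{m\times d}$. The generator $g$, and the adjoint $q$ below, have the opposite signs in \cite{wy}. Put
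\[
C(s)=\E\Big[\int_s^\tau l(r,X(r),Y(r),Z(r),u(r))dr+\beta(X(\tau))\ \Big|\ \cF^t_s\Big],\qquad \bY=(C,Y).
\]
Thus $\bY$ solves a BSDE in $\R^{1+m}$ with generator $(l,g)$. We write $X^{t,x,u}$ and $\bY^{t,x,u}$ when the horizon is understood.

For the initial point $(0,x_0)$ we write $X^u$ and $\bY^{u,\tau}=(C^{u,\tau},Y^{u,\tau})$, and we set $\mu^u(t)=\E[\Phi(X^u(t))]$ for $t\in[0,T]$. With $\tau^u$ given by \eqref{tau}, the problem is
\begin{equation}\label{problem}
J^*=\inf_{u\in\cU^0}J(u),\qquad J(u)=C^{u,\tau^u}(0)+\gamma\big(Y^{u,\tau^u}(0)\big).
\end{equation}

\begin{assumption}\label{A1}
$U$ is a compact metric space. The functions $f,\sigma,g,l,\Psi,\beta$ are deterministic, continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u)$. The number $L>0$ is a Lipschitz constant of $g$ and of $l$ in each of $y$ and $z$.
\end{assumption}

\begin{assumption}\label{A2}
$\Psi$, $\beta$ and $\Phi$ are $C^2$ with bounded first and second derivatives, $\gamma$ is continuous, and $\Phi(x_0)<\alpha$.
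\end{assumption}

\begin{assumption}\label{A3}
$\gamma$ is $C^1$, and $g$ and $l$ are $C^1$ in $(y,z)$.
\end{assumption}

We begin with a fixed horizon $\tau$. The vector $\bY^{t,x,u}(t)$ is deterministic. Define
\begin{equation}\label{defw}
\V(t,x)=\overline{\{\bY^{t,x,u}(t):u\in\cU^t\}},\qquad
w(t,x,q)=\inf_{(c,y)\in\V(t,x)}(c+q\cdot y),\quad q\in\R^m .
\end{equation}
Let
\[
G(t,x,y,z,u,q)=l(t,x,y,z,u)+q\cdot g(t,x,y,z,u),\qquad R(q)=2L(1+|q|).
\]
Then $G$ is Lipschitz in $y$ and in $z$ with constant $R(q)/2$. For $p\in\R^n$, $r\in\R^m$ and a symmetric matrix $A$ of order $n+m$, set
\begin{equation}\label{defH}
\begin{aligned}
&\cH(t,x,q,p,r,A)=\inf_{u\in U,\ z\in\R^{m\times d}}\ \ \max_{\eta\in\R^{m\times d},\ |\eta|\le R(q)}h(u,z,\eta),\\
&h(u,z,\eta)=f(t,x,u)\cdot p+G(t,x,r,z,u,q)-\eta\cdot z+\frac12\tr(\Sigma^\top A\Sigma),\qquad
\Sigma=\begin{pmatrix}\sigma(t,x,u)\\ \eta\end{pmatrix}.
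\end{aligned}
\end{equation}
Our equation is
\begin{equation}\label{isaacs}
\begin{cases}
w_t+\cH(t,x,q,w_x,w_q,D^2w)=0&\text{in }(0,\tau)\times\R^{n+m},\\
w(\tau,x,q)=\beta(x)+q\cdot\Psi(x),
\end{cases}
\end{equation}
where $D^2$ is the Hessian in $(x,q)$. A continuous function $v$ on $[0,\tau]\times\R^{n+m}$ is a viscosity subsolution if $\varphi_t+\cH(t,x,q,\varphi_x,\varphi_q,D^2\varphi)\ge0$ at every interior local maximum of $v-\varphi$, for every $\varphi\in C^{1,2}$. It is a supersolution if the opposite inequality holds at interior local minima.

\begin{theorem}\label{thmA}
Let Assumption \ref{A1} hold and fix $\tau\in(0,T]$.

(i). Every set $\V(t,x)$ is compact and convex. Consequently
\[
\min\{c:(c,y)\in\V(t,x)\}=\sup_{q\in\R^m}\{w(t,x,q)-q\cdot y\},\qquad y\in\R^m .
\]

(ii). The function $w$ is continuous, satisfies $|w|\le K(1+|x|)(1+|q|)$ for a constant $K$, and is a viscosity solution of \eqref{isaacs}.

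(iii). If a subsolution $v$ and a supersolution $v'$ have polynomial growth and $v\le v'$ at time $\tau$, then $v\le v'$ everywhere. In particular, $w$ is the only viscosity solution of polynomial growth.
\end{theorem}

\begin{remark}
Equation \eqref{isaacs} has the form of an Isaacs equation. One player chooses $u$ and announces a value $z$ for $Z$. The other chooses the volatility $\eta$ of the weight $q$, and thereby penalizes a false announcement. If $l=\beta=0$, then $-w(t,x,-\,\cdot)$ is the support function of the closed set of attainable values of $Y(t)$, so the equation determines this set.
\end{remark}

\begin{remark}
The theorem has content even without control. Let $U$ be a single point and $l=\beta=0$. For a function $q\cdot v(t,x)$ with smooth $v$, the terms of $h$ that contain $\eta$ add up to $\eta\cdot(v_x\sigma-z)$, so the infimum is attained at $z=v_x\sigma$. Hence $q\cdot v$ solves the equation in \eqref{isaacs} exactly when
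\[
v^i_t+f\cdot v^i_x+\tfrac12\tr(\sigma^\top v^i_{xx}\sigma)+g^i(t,x,v,v_x\sigma)=0,\qquad i=1,\dots,m.
\]
The usual viscosity theory for this system requires $g^i$ to depend on $z$ only through its $i$-th row \cite{ppr}. Theorem \ref{thmA} needs no such restriction: $v(t,x)=Y^{t,x}(t)$ is the only continuous function of polynomial growth for which $q\cdot v$ is a viscosity solution of \eqref{isaacs}.
\end{remark}

We now let the terminal time vary. A control $u\in\cU^0$ is called \emph{transversal} if, for some $\delta>0$,
\begin{equation}\label{transversal}
\mu^u(t)\le\alpha-\delta(\tau^u-t),\qquad 0\le t\le\tau^u .
\end{equation}
This holds if the level is never reached. It also holds if the derivative of $\mu^u$ is continuous and nonzero at $\tau^u$, which is the hypothesis of \cite{wy}.

Under Assumptions \ref{A1} and \ref{A2}, It\^o's formula shows that the functions $\mu^u$ are Lipschitz uniformly in $u$. So $B(t)=\sup_u\mu^u(t)$ is Lipschitz. We call $\alpha$ \emph{regular} if $\alpha\neq B(T)$ and $B$ has a nonzero derivative at every $t\in(0,T)$ with $B(t)=\alpha$. Almost every $\alpha$ is regular, because a Lipschitz function maps both null sets and the zero set of its derivative to null sets.

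Let $\Lambda_\tau$ be the set of pairs $(\lambda,\nu)$, where $\lambda:[0,\tau]\to[0,\infty)$ is continuous, $\nu\in\R$, and $\nu\ge0$ if $\tau=T$. Let $w^{\tau,\lambda,\nu}$ be the solution of \eqref{isaacs} with $l$ and $\beta$ replaced by
\begin{equation}\label{modified}
l+\lambda(t)(\Phi(x)-\alpha)\qquad\text{and}\qquad\beta+\nu(\Phi(x)-\alpha).
\end{equation}

\begin{theorem}\label{thmB}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\alpha$ is regular, or that problem \eqref{problem} has a transversal optimal control. Then
\begin{equation}\label{duality}
J^*=\inf_{\substack{0<\tau\le T,\ \delta>0\\ y\in\R^m}}\ \ \sup_{\substack{q\in\R^m\\ (\lambda,\nu)\in\Lambda_\tau}}
\Big\{\gamma(y)-q\cdot y+w^{\tau,\lambda,\nu}(0,x_0,q)+\delta\int_0^\tau(\tau-t)\lambda(t)dt\Big\}.
\end{equation}
\end{theorem}

Some restriction on the level is needed. If $f=2-2t$, $\sigma=0$, $x_0=0$, $\Phi(x)=x$, $T=2$ and $\alpha=1$, the level is touched tangentially and the right side of \eqref{duality} is $+\infty$; see \eqref{closedvalue} below.

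Given a control $\bar u$ with terminal time $\bar\tau$ and states $(\bar X,\bar Y,\bar Z)$, the adjoint process of the backward equation is the solution of
\begin{equation}\label{adjoint}
dq(t)=G_y\,dt+G_z\,dW(t),\qquad q(0)=\gamma_y(\bar Y(0)),
\end{equation}
where $G_y$ and $G_z$ are evaluated at $(t,\bar X(t),\bar Y(t),\bar Z(t),\bar u(t),q(t))$. We write $\bar C^\nu$ for the process $C$ that corresponds to $\bar u$, the horizon $\bar\tau$ and the terminal cost $\beta+\nu(\Phi-\alpha)$.

\begin{theorem}\label{thmC}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.

(i). If $\bar u$ is optimal and transversal, there is a number $\nu$ with $(0,\nu)\in\Lambda_{\bar\tau}$ and $\nu(\mu^{\bar u}(\bar\tau)-\alpha)=0$ such that, almost surely,
\begin{equation}\label{global}
\bar C^\nu(t)+q(t)\cdot\bar Y(t)=w^{\bar\tau,0,\nu}(t,\bar X(t),q(t)),\qquad 0\le t\le\bar\tau .
\end{equation}

(ii). Conversely, let $\gamma$ be convex, and suppose that a control $\bar u$ satisfies \eqref{global} at $t=0$ with such a number $\nu$. Then $J(\bar u)\le J(u)$ for every control $u$ with $\tau^u=\bar\tau$.
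\end{theorem}

By Lemma \ref{dpp} below, \eqref{global} says that no change of the control on $[t,\bar\tau]$, however large, lowers $C^\nu(t)+q(t)\cdot Y(t)$ for the horizon $\bar\tau$.

\section{Preliminary results}\label{sec3}

Assumption \ref{A1} is in force from now on. The letter $K$ denotes constants that do not depend on the control or the horizon. We use the usual estimates, valid for $p\ge2$,
\[
\E\sup_s|X(s)|^p\le K_p(1+|x|^p),\qquad \E|X(s)-X(s')|^p\le K_p(1+|x|^p)|s-s'|^{p/2}.
\]
We also use that a BSDE with terminal value $\xi$ and Lipschitz generator $F$ satisfies
\begin{equation}\label{apriori}
\E\sup_s|Y(s)|^2+\E\int|Z(s)|^2ds\le K\,\E\Big[|\xi|^2+\Big(\int|F(s,0,0)|ds\Big)^2\Big];
\end{equation}
see \cite{bdhps}. In these norms, the solution of \eqref{system} is therefore a Lipschitz function of the initial state, which may be random, and of the terminal value. It is also continuous under convergence of the control in $dt\otimes P$-measure. In particular, $\V(t,x)$ lies in the ball of radius $K(1+|x|)$ and is Lipschitz in $x$ for the Hausdorff distance. Finally, since $(l,g)$ has linear growth, the Cauchy--Schwarz inequality gives
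\begin{equation}\label{short}
\big|\bY^{t,x,u}(t)-\E\,\bY^{t,x,u}(s)\big|\le K(1+|x|)\sqrt{s-t},\qquad t\le s\le\tau .
\end{equation}

By \eqref{short}, a lottery drawn in a very short time is evaluated linearly, whatever the generator. This is the source of convexity.

\begin{lemma}\label{convex}
Let $\Phi$ be Lipschitz. For every $(t,x)$, the closure of
\[
\big\{\big(\bY^{t,x,u}(t),\ \E[\Phi(X^{t,x,u}(\cdot))]\big):u\in\cU^t\big\}
\]
in $\R^{1+m}\times C([t,\tau])$ is compact and convex. Hence so is $\V(t,x)$.
\end{lemma}

\begin{proof}
Compactness follows from the Arzel\`a--Ascoli theorem. For convexity we may assume $t<\tau$, and we omit $(t,x)$ from the notation. Take $u^1,u^2\in\cU^t$ and $\theta\in(0,1)$. For small $\eps>0$, choose an event $A_\eps\in\cF^t_{t+\eps}$ of probability $\theta$. Let $v^\eps$ equal $u^1$ before $t+\eps$ and $u^2$ afterwards. Let $u^\eps$ equal $u^1$ on $A_\eps$ and $v^\eps$ on $A_\eps^c$. It belongs to $\cU^t$, since $u^1$ and $v^\eps$ agree before $t+\eps$. By uniqueness,
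\[
X^{u^\eps}=1_{A_\eps}X^{u^1}+1_{A_\eps^c}X^{v^\eps},\qquad
\bY^{u^\eps}(t+\eps)=1_{A_\eps}\bY^{u^1}(t+\eps)+1_{A_\eps^c}\bY^{v^\eps}(t+\eps).
\]
As $\eps\to0$, we have $v^\eps\to u^2$ in measure. Hence $\bY^{u^1}(t+\eps)$ and $\bY^{v^\eps}(t+\eps)$ converge in $L^2$ to the constants $\bY^{u^1}(t)$ and $\bY^{u^2}(t)$. By \eqref{short},
\[
\bY^{u^\eps}(t)\to\theta\,\bY^{u^1}(t)+(1-\theta)\bY^{u^2}(t).
\]
For every integrable $\xi$, Blumenthal's law gives $\E[1_{A_\eps}\xi]=\E[1_{A_\eps}\E[\xi\mid\cF^t_{t+\eps}]]\to\theta\,\E\xi$. So $\E[\Phi(X^{u^\eps}(s))]$ converges to $\theta\,\E[\Phi(X^{u^1}(s))]+(1-\theta)\E[\Phi(X^{u^2}(s))]$ for each $s$. The convergence is uniform by equicontinuity.
\end{proof}

Parts (i) and (ii) of the next lemma are the known dynamic programming principle for attainable sets; compare \cite{kmz,iz}. We include the short argument. By a \emph{selection} of $\V(s,X(s))$ we mean an $\cF^t_s$-measurable random vector that lies in this set almost surely.

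\begin{lemma}\label{dpp}
Let $u\in\cU^t$, $X=X^{t,x,u}$ and $\bY=\bY^{t,x,u}$.

(i). Almost surely, $\bY(s)\in\V(s,X(s))$ for all $s\in[t,\tau]$.

(ii). Let $\xi$ be a selection of $\V(s,X(s))$. Solve the BSDE with generator $(l,g)$ on $[t,s]$, along $(X,u)$, with terminal value $\xi$. Then its value at time $t$ belongs to $\V(t,x)$.

(iii). The Hausdorff distance between $\V(t,x)$ and $\V(s,x)$ is at most $K(1+|x|)\sqrt{|s-t|}$.
\end{lemma}

\begin{proof}
Fix $s\in[t,\tau]$. Suppose that the system starts at time $s$ from the state $\sum_i1_{A_i}x_i$ and uses the control $v^i\in\cU^s$ on $A_i$, where $(A_i)$ is a countable $\cF^t_s$-measurable partition. By uniqueness, its backward state at time $s$ is $\sum_i1_{A_i}\bY^{s,x_i,v^i}(s)$. The pair $(X(s),u|_{[s,\tau]})$ is a limit of pairs of this form, in $L^2$ and in measure respectively. By stability, $\bY(s)\in\V(s,X(s))$ almost surely, for this $s$.

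For (ii), choose a sequence $(x_i,v^i)$ such that the points $(x_i,\bY^{s,x_i,v^i}(s))$ are dense in the graph of $\V(s,\cdot)$. Let $A_i$ be the event that $i$ is the first index for which this point is within $\eps$ of $(X(s),\xi)$. Let $v$ equal $u$ before $s$, and $v^i$ on $A_i$ afterwards. Then $\|\bY^{t,x,v}(s)-\xi\|_{L^2}\le K\eps$. Stability on $[t,s]$ proves (ii).

For (iii), let $t<s$. We have shown that $\bY(s)$ is within $K|X(s)-x|$ of the convex set $\V(s,x)$. Hence $\E\bY(s)$ is within $K(1+|x|)\sqrt{s-t}$ of that set, and by \eqref{short} so is $\bY(t)$. Conversely, extend $v\in\cU^s$ by a constant on $[t,s)$. Then $\|\bY^{t,x,v}(s)-\bY^{s,x,v}(s)\|_{L^2}\le K(1+|x|)\sqrt{s-t}$, and \eqref{short} applies again. This proves (iii). Thus $\V$ is continuous, and (i) holds for all $s$ simultaneously because the paths are continuous.
\end{proof}

We shall twice compare backward equations by linearization. Suppose that the differences $(\Delta C,\Delta Y,\Delta Z)$ of two solutions on $[t,s]$ have the generators
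\[
a^0\cdot\Delta Y+b^0\cdot\Delta Z+e^0\qquad\text{and}\qquad a\,\Delta Y+b\,\Delta Z+e .
\]
Here $a^0,b^0$ and the linear maps $a:\R^m\to\R^m$, $b:\R^{m\times d}\to\R^m$ are bounded and progressively measurable, and $e^0,e$ are square integrable. Let
\begin{equation}\label{Gamma}
d\Gamma=(a^0+a^*\Gamma)dr+(b^0+b^*\Gamma)dW(r),\qquad\Gamma(t)=q .
\end{equation}
By It\^o's formula, $\Delta C+\Gamma\cdot\Delta Y$ has drift $-(e^0+\Gamma\cdot e)$. Since $\sup|\Gamma|$ has moments of all orders,
\begin{equation}\label{linear}
\Delta C(t)+q\cdot\Delta Y(t)=\E\Big[\Delta C(s)+\Gamma(s)\cdot\Delta Y(s)+\int_t^s(e^0+\Gamma\cdot e)dr\Big].
\end{equation}

The next lemma is the key to uniqueness. The usual argument for Isaacs equations uses the same controls at two nearby points. Here this leaves an error of size $|q-q'||z|$ with $z$ unbounded. We remove it by shrinking $z$ at one point and moving $\eta$ at the other.

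\begin{lemma}\label{structure}
$\cH$ is finite and continuous, and the infimum in \eqref{defH} is attained. Write $\zeta=(x,q)$.

(i). $|\cH(t,\zeta,p,r,A)-\cH(t,\zeta,p',r',A')|\le K(1+|\zeta|)(|p-p'|+|r-r'|)+K(1+|\zeta|^2)|A-A'|$.

(ii). Let $\zeta,\zeta'$ lie in a bounded set, let $j\ge1$ and $(p,r)=j(\zeta-\zeta')$, and suppose that
\begin{equation}\label{matrix}
\tr(\Sigma^\top A\Sigma)-\tr(\Sigma'^\top A'\Sigma')\le3j|\Sigma-\Sigma'|^2\qquad\text{for all }\Sigma,\Sigma'\in\R^{(n+m)\times d}.
\end{equation}
Then, with $K$ depending on the bounded set but not on $j$,
\[
\cH(t,\zeta,p,r,A)-\cH(t,\zeta',p,r,A')\le K\big(j|\zeta-\zeta'|^2+|\zeta-\zeta'|\big).
\]
\end{lemma}

\begin{proof}
The choice $\eta=-R(q)\sgn z$ shows that $\max_\eta h\ge L|z|-K$, locally uniformly in the arguments of $\cH$. So the infimum can locally be restricted to a compact set, which gives the first assertion. Part (i) holds for each $h$, with a constant independent of $(u,z,\eta)$.

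For (ii), let $h$ and $h'$ be the functions in \eqref{defH} at the two points, and let $(u,z')$ attain the infimum at $\zeta'$. Put
\[
D=|q-q'|,\qquad N=1+|q'|,\qquad\kappa=\frac{N}{N+3D},\qquad z=\kappa z',\qquad \varrho=R(q')-\kappa R(q).
\]
Since $(1-\kappa)N=3\kappa D$ and $N-D\le1+|q|\le N+D$, we have
\[
4L\kappa D\le\varrho\le8LD,\qquad(1-\kappa)R(q)\le6LD .
\]
Let $\eta$ maximize $h(u,z,\cdot)$, and set $\eta'=\kappa\eta-\varrho\sgn z'$. Then
\begin{equation}\label{etas}
|\eta'|\le R(q'),\qquad|\eta-\eta'|\le14LD,\qquad\eta'\cdot z'-\eta\cdot z=-\varrho|z'| .
\end{equation}
The difference of the Hamiltonians is therefore at most $h(u,z,\eta)-h'(u,z',\eta')$. Changing first $q$ and then $(x,z)$, we get
\begin{align*}
G(t,x,r,z,u,q)-G(t,x',r,z',u,q')
&\le D\big(K+L|r|+L\kappa|z'|\big)+K|x-x'|+LN(1-\kappa)|z'|\\
&\le K|\zeta-\zeta'|+LjD^2+4L\kappa D|z'| .
\end{align*}
The last term is absorbed by $-\varrho|z'|$ in \eqref{etas}. The terms with $f$ contribute at most $Kj|x-x'|^2$. By \eqref{matrix} and \eqref{etas}, the traces contribute at most $Kj|\zeta-\zeta'|^2$.
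\end{proof}

The last two lemmas concern the terminal time. From now on $\cA_\tau$ denotes the compact convex set of Lemma \ref{convex} for the initial point $(0,x_0)$ and the horizon $\tau$. Its elements are written $(c,y,\mu)$.

\begin{lemma}\label{horizon}
Let Assumption \ref{A2} hold.

(i). $|\bY^{u,\tau}(0)-\bY^{u,\tau'}(0)|\le K|\tau-\tau'|$ for all $u,\tau,\tau'$.

(ii). There is a function $\omega$ with $\omega(0+)=0$ and the following property. For every $u\in\cU^0$ and $\tau\in(0,T)$, there is a control $v$, equal to $u$ before $\tau$, such that
\[
\mu^v(t)-\mu^u(\tau)\ge(t-\tau)\Big(\frac{\mu^u(\tau)-\mu^u(\tau-s)}{s}-2\omega(s)\Big)
\]
whenever $0<s\le\tau\wedge(T-\tau)$ and $\tau\le t\le\tau+s$.
\end{lemma}

\begin{proof}
Let $\tau<\tau'$. By It\^o's formula, $\bY^{u,\tau'}-(\beta,\Psi)(X^u)$ solves a Lipschitz BSDE on $[\tau,\tau']$ with terminal value zero. Its generator at the origin is bounded by $K(1+|X^u|^2)$. By \eqref{apriori}, its value at $\tau$ has $L^2$ norm at most $K(\tau'-\tau)$. Stability on $[0,\tau]$ gives (i).

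For (ii), let $k(t,x,a)=f(t,x,a)\cdot\Phi_x+\frac12\tr(\sigma^\top\Phi_{xx}\sigma)(t,x,a)$, so that $\dot\mu^u(t)=\E\,k(t,X^u(t),u(t))$ for almost every $t$. Put
\[
\omega(s)=\sup_{u\in\cU^0}\ \sup_{|t-t'|\le s}\E\max_{a\in U}\big|k(t,X^u(t),a)-k(t',X^u(t'),a)\big| .
\]
The function $k$ is continuous and has quadratic growth, so the moment estimates give $\omega(0+)=0$. Let $a^*$ be an $\cF^0_\tau$-measurable maximizer of $k(\tau,X^u(\tau),\cdot)$, and let $k^*$ be the expectation of the maximum. Take $v=a^*$ after $\tau$. Then $\dot\mu^u\le k^*+\omega(s)$ on $[\tau-s,\tau]$ and $\dot\mu^v\ge k^*-\omega(s)$ on $[\tau,\tau+s]$. Integration proves (ii).
\end{proof}

\begin{lemma}\label{realize}
Let Assumption \ref{A2} hold. For all $\tau\in(0,T]$ and $\delta>0$ there is $\eps_0>0$ with the following property. Suppose that $0\le\eps\le\eps_0$ and that $(c,y,\mu)\in\cA_\tau$ satisfies
\[
\mu(t)\le\alpha+\eps-\delta(\tau-t)\ \text{ on }[0,\tau],\qquad\text{and}\qquad\mu(\tau)\ge\alpha-\eps\ \text{ if }\tau<T .
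\]
Then there are controls $v_j$ such that $\limsup_j|\bY^{v_j,\tau^{v_j}}(0)-(c,y)|\le K\eps/\delta$.
\end{lemma}

\begin{proof}
Choose $u_j$ such that $(\bY^{u_j,\tau}(0),\mu^{u_j})\to(c,y,\mu)$ in $\R^{1+m}\times C([0,\tau])$. If $\tau=T$, take $v_j=u_j$.

If $\tau<T$, fix $0<s\le\tau\wedge(T-\tau)$ with $\omega(s)\le\delta/16$, and put $\eps_0=\delta s/8$. Then $\mu(\tau)-\mu(\tau-s)\ge3\delta s/4$. Let $v_j$ be the continuation of $u_j$ given by Lemma \ref{horizon}(ii). For large $j$,
\[
\mu^{v_j}(t)\ge\alpha-\eps-o(1)+\delta(t-\tau)/2\qquad\text{on }[\tau,\tau+s].
\]
Since $2\eps/\delta<s$, it follows that $\limsup_j\tau^{v_j}\le\tau+2\eps/\delta$.

In both cases, the upper bound on $\mu$ gives $\liminf_j\tau^{v_j}\ge\tau-\eps/\delta$. As $\bY^{v_j,\tau}(0)=\bY^{u_j,\tau}(0)$, Lemma \ref{horizon}(i) completes the proof.
\end{proof}

\section{Dynamic programming and strong duality}\label{sec4}

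\begin{proof}[\textbf{Proof of Theorem \ref{thmA}}]
Part (i) follows from Lemma \ref{convex} and the Fenchel--Moreau theorem. The continuity and the growth bound of $w$ follow from those of $\V$, and the terminal condition is clear.

\textbf{Step 1: $w$ is a supersolution.} Let $w-\varphi$ have a local minimum, equal to zero, at $\hat P=(\hat t,\hat x,\hat q)$. Suppose that $\varphi_t+\cH=2\eps>0$ there. Write $R=R(\hat q)$. For $P=(t,x,q)$ and $\rho\in\R^m$, define
\begin{multline*}
\Theta(P;y,z,u;\rho,\eta)=\varphi_t+f(t,x,u)\cdot\varphi_x+\tfrac12\tr(\Sigma^\top D^2\varphi\,\Sigma)\\
+G(t,x,y,z,u,q)+\rho\cdot(\varphi_q-y)-\eta\cdot z,
\end{multline*}
with the derivatives of $\varphi$ taken at $P$. If $dQ=\rho\,ds+\eta\,dW$, It\^o's formula shows that
\begin{equation}\label{drift}
\varphi(s,X,Q)-C-Q\cdot Y\quad\text{has drift}\quad\Theta\big((s,X,Q);Y,Z,u;\rho,\eta\big).
\end{equation}

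We choose $\rho$ and $\eta$ so that this drift is positive. Let $M_0$ be a bound for the sets $\V(s,x)$ with $|x-\hat x|\le1$, and consider only $|y|\le M_0$. Put $\rho(y)=R\sgn(\varphi_q(\hat P)-y)$. If $|P-\hat P|\le1/2$, then $G$ is $(3R/4)$-Lipschitz in $z$. So the choice $\eta=-R\sgn z$ gives $\Theta\ge R|z|/4-K$ near $\hat P$. Fix $M$ with $RM/4-K\ge\eps$, and use this choice of $\eta$ when $|z|>M$.

When $|z|\le M$, let $\eta(u,z)$ be a Borel maximizer of $h(u,z,\cdot)$, where $h$ is formed with the derivatives of $\varphi$ at $\hat P$. Since $G$ is $R$-Lipschitz in $y$,
\[
\Theta(\hat P;y,z,u;\rho(y),\eta(u,z))\ge\varphi_t(\hat P)+\max_\eta h(u,z,\eta)\ge2\eps .
\]
The function $\Theta$ is uniformly continuous on compact sets. Hence there is a closed ball $O\subset(0,\tau)\times\R^{n+m}$ around $\hat P$ on which $w\ge\varphi$ and
\[
\Theta(P;y,z,u;\rho(y),\eta(u,z))\ge\eps\qquad\text{for all }|y|\le M_0,\ z\in\R^{m\times d},\ u\in U .
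\]

Take any $u\in\cU^{\hat t}$ and start the system at $(\hat t,\hat x)$. Let $Q(\hat t)=\hat q$ and $dQ=\rho(Y)ds+\eta(u,Z)dW$, and let $\vartheta$ be the exit time of $(s,X(s),Q(s))$ from $O$. Until $\vartheta$, the coefficients of $(X,Q)$ are bounded uniformly in $u$. So $\E[\vartheta-\hat t]\ge c_0$ for a constant $c_0>0$ independent of $u$. By Lemma \ref{dpp}(i), we have $|Y|\le M_0$ until $\vartheta$, and $C+Q\cdot Y\ge w\ge\varphi$ at time $\vartheta$. Now \eqref{drift} gives
\[
C(\hat t)+\hat q\cdot Y(\hat t)\ge\varphi(\hat P)+\eps c_0=w(\hat P)+\eps c_0 .
\]
Taking the infimum over $u$ yields a contradiction.

\textbf{Step 2: $w$ is a subsolution.} Let $w-\varphi$ have a local maximum, equal to zero, at $P=(t,x,q)$. After changing $\varphi$ away from $P$, we may assume that $\varphi\ge w$ everywhere and that its derivatives have polynomial growth. Put $R=R(q)$ and $r=\varphi_q(P)$. Fix $u\in U$ and $z\in\R^{m\times d}$. We must show that
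\begin{equation}\label{goal}
\varphi_t(P)+\max_{|\eta|\le R}h(u,z,\eta)\ge0 .
\end{equation}

Let $\hat l$ and $\hat g$ be the values of $l$ and $g$ at $(t,x,r,z,u)$, and let $\hat G=\hat l+q\cdot\hat g$. Let $X$ start at $(t,x)$ under the constant control $u$. For small $\eps>0$, let $\Xi$ be the set of selections $\xi=(\xi^0,\xi^1)$ of $\V(t+\eps,X(t+\eps))$. It is closed and bounded in $L^2$, and it is convex by Lemma \ref{convex}. All integrals below are over $[t,t+\eps]$.

For $\xi\in\Xi$, let $(C,Y,Z)$ solve the BSDE with generator $(l,g)$ and terminal value $\xi$. Let $(\tilde C,\tilde Y,\tilde Z)$ solve the one with the constant generator $(\hat l,\hat g)$ and the same terminal value. Thus
\begin{equation}\label{tilde}
\tilde Y(s)=\E[\xi^1\mid\cF^t_s]+(t+\eps-s)\hat g,\qquad\xi^1=\E\xi^1+\int\tilde Z\,dW .
\end{equation}
Lemma \ref{dpp}(ii) gives $w(P)\le C(t)+q\cdot Y(t)$. We apply \eqref{linear} to the difference of the two solutions. The coefficients $a^0,b^0,a,b$ are difference quotients, bounded by $L$, and $(e^0,e)=(l,g)(s,X,\tilde Y,\tilde Z,u)-(\hat l,\hat g)$. With
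\[
S=|\tilde Y-r|+|\tilde Z-z|,\qquad\varpi(s)=|(l,g)(s,X(s),r,z,u)-(\hat l,\hat g)|,
\]
we obtain
\[
w(P)\le\E[\xi^0+q\cdot\xi^1]+\eps\hat G+\E\int(1+|\Gamma|)(LS+\varpi)ds .
\]
The term with $\varpi$ is $o(\eps)$. Next, $L(1+|\Gamma|)\le R+L|\Gamma-q|^2$. We have $\E|\Gamma(s)-q|^4\le K\eps^2$ and $\E\int S^2ds\le K$, and hence $\E\int|\Gamma-q|^2S\,ds\le K\eps^{3/2}$. Therefore, uniformly in $\xi\in\Xi$,
\begin{equation}\label{majorant}
w(P)\le\E[\xi^0+q\cdot\xi^1]+\eps\hat G+R\,\E\int\big(|\tilde Y-r|+|\tilde Z-z|\big)ds+o(\eps).
\end{equation}

This bound is convex in $\xi$, although the original BSDE need not be. Let $\mathcal B$ be the set of $(\cF^t_s)$-progressively measurable pairs $(\rho,\eta)$ with $|\rho|,|\eta|\le R$. The integral term in \eqref{majorant} is the maximum over $\mathcal B$ of $\E\int[\rho\cdot(\tilde Y-r)+\eta\cdot(\tilde Z-z)]ds$. Let $Q(t)=q$ and $dQ=\rho\,ds+\eta\,dW$. By \eqref{tilde},
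\[
\E[q\cdot\xi^1]+\E\int(\rho\cdot\tilde Y+\eta\cdot\tilde Z)ds=\E[Q(t+\eps)\cdot\xi^1]+O(\eps^2).
\]
It follows that
\[
w(P)\le\inf_{\xi\in\Xi}\ \sup_{(\rho,\eta)\in\mathcal B}\E\Big[\xi^0+Q(t+\eps)\cdot\xi^1+\int(\hat G-\rho\cdot r-\eta\cdot z)ds\Big]+o(\eps).
\]

We use the minimax theorem \cite{sion} in the following form. If a function on a product of two convex sets, one of them compact, is affine and continuous in each variable, then the infimum and the supremum can be exchanged. This applies with the weak topologies of $L^2$. For fixed $(\rho,\eta)$, a measurable choice of minimizer gives
\[
\min_{\xi\in\Xi}\E[\xi^0+Q(t+\eps)\cdot\xi^1]=\E\,w\big(t+\eps,X(t+\eps),Q(t+\eps)\big).
\]
We bound $w$ by $\varphi$ and apply It\^o's formula. The drift of $Q$ contributes $\rho\cdot\varphi_q(P)=\rho\cdot r$, which cancels. The errors are uniform over $\mathcal B$, so
\[
0\le\sup_{(\rho,\eta)\in\mathcal B}\E\int\big[\varphi_t(P)+h(u,z,\eta(s))\big]ds+o(\eps).
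\]
Dividing by $\eps$ and letting $\eps\to0$ proves \eqref{goal}.

\textbf{Step 3: comparison.} Choose an integer $k$ such that $2k$ exceeds the order of growth of $v$ and $v'$, and let $\chi=e^{K_1(\tau-t)}(1+|\zeta|^2)^k$. By Lemma \ref{structure}(i), if $K_1$ is large, then for every $\eps>0$ the function $v_\eps=v-\eps\chi-\eps/t$ satisfies
\[
\partial_tv_\eps+\cH(t,\zeta,Dv_\eps,D^2v_\eps)\ge\eps/\tau^2
\]
in the viscosity sense. Suppose that $v_\eps-v'$ is positive somewhere. It is negative near $t=0$, at $t=\tau$, and when $\zeta$ is outside a large open ball. Maximize
\[
v_\eps(t,\zeta)-v'(t,\zeta')-\tfrac j2|\zeta-\zeta'|^2
\]
over $t\in(0,\tau]$ and $\zeta,\zeta'$ in the closure of that ball. By \cite[Lemma 3.1]{cil}, the maximizers satisfy $j|\zeta-\zeta'|^2\to0$ and are interior for large $j$. The parabolic theorem on sums \cite[Theorem 8.3]{cil} applies because $\cH$ is continuous. It provides matrices $A,A'$ that satisfy \eqref{matrix} and
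\[
\eps/\tau^2\le\cH(t,\zeta,p,r,A)-\cH(t,\zeta',p,r,A'),\qquad(p,r)=j(\zeta-\zeta').
\]
For large $j$ this contradicts Lemma \ref{structure}(ii). Thus $v_\eps\le v'$. Letting $\eps\to0$ and using continuity at $t=0$ proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmB}}]
Let $\cA_{\tau,\delta}$ be the set of $(c,y,\mu)\in\cA_\tau$ such that $\mu(t)\le\alpha-\delta(\tau-t)$ on $[0,\tau]$, and $\mu(\tau)=\alpha$ if $\tau<T$. The data \eqref{modified} satisfy Assumption \ref{A1}. So, by Theorem \ref{thmA},
\[
w^{\tau,\lambda,\nu}(0,x_0,q)=\min_{(c,y',\mu)\in\cA_\tau}\Big\{c+q\cdot y'+\int_0^\tau\lambda(t)(\mu(t)-\alpha)dt+\nu(\mu(\tau)-\alpha)\Big\}.
\]
Insert this in \eqref{duality}. Since $\cA_\tau$ is compact and convex, the supremum can be exchanged with this minimum. The supremum is then infinite unless $y'=y$ and $(c,y,\mu)\in\cA_{\tau,\delta}$. Hence the right side of \eqref{duality} equals
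\begin{equation}\label{closedvalue}
\tilde J=\inf_{\tau,\delta}\ \min_{(c,y,\mu)\in\cA_{\tau,\delta}}\big(c+\gamma(y)\big).
\end{equation}

Lemma \ref{realize} with $\eps=0$ gives $J^*\le\tilde J$. By definition, $\tilde J\le J(u)$ for every transversal $u$. This settles the case of a transversal optimal control. It remains to prove $\tilde J\le J(u)$ for an arbitrary $u$ when $\alpha$ is regular. Put $\tau=\tau^u$. We may assume that $\mu^u(\tau)=\alpha$, since otherwise $u$ is transversal.

\textbf{Case 1: $B(\tau)=\alpha$.} Then $0<\tau<T$ and $B'(\tau)\ne0$. Since $\mu^u(\tau-s)\le\mu^u(\tau)$, Lemma \ref{horizon}(ii) gives $B(\tau+s)\ge\alpha-2s\omega(s)$ for small $s$. So $B'(\tau)>0$. As $\mu^u\le B$, inequality \eqref{transversal} holds near $\tau$. With a smaller $\delta$ it holds on all of $[0,\tau]$, because $\mu^u<\alpha$ before $\tau$. Thus $u$ is transversal.

\textbf{Case 2: $B(\tau)>\alpha$.} Choose $v$ with $\mu^v(\tau)>\alpha$. There is $c_0>0$ such that $\mu^v-\mu^u\ge c_0$ on an interval $[\tau_0,\tau]$ with $\tau_0<\tau$. For $\theta\in(0,1)$, let $\mu_\theta=(1-\theta)\mu^u+\theta\mu^v$, and let $\tau_\theta\in(0,\tau)$ be the first time at which $\mu_\theta=\alpha$. Since $\mu^u<\alpha$ on $[0,\tau)$, the function $\theta\mapsto\tau_\theta$ is nonincreasing and tends to $\tau$ as $\theta\to0$. In particular, it is differentiable almost everywhere.

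Take a point of differentiability $\theta$ with $\tau_\theta>\tau_0$. There is $M>0$ such that $\tau_\theta-\tau_{\theta'}<M(\theta'-\theta)$ for all $\theta'>\theta$ close to $\theta$. Given $t<\tau_\theta$ close to $\tau_\theta$, put $\theta'=\theta+(\tau_\theta-t)/M$. Then $t<\tau_{\theta'}$, and so
\[
\alpha>\mu_{\theta'}(t)\ge\mu_\theta(t)+\frac{c_0}M(\tau_\theta-t).
\]
As in Case 1, there is $\delta>0$ with $\mu_\theta(t)\le\alpha-\delta(\tau_\theta-t)$ on $[0,\tau_\theta]$. By the convexity of $\cA_{\tau_\theta}$,
\[
\big((1-\theta)\bY^{u,\tau_\theta}(0)+\theta\,\bY^{v,\tau_\theta}(0),\ \mu_\theta\big)\in\cA_{\tau_\theta,\delta}.
\]
Let $\theta\to0$ along such points. Lemma \ref{horizon}(i) and the continuity of $\gamma$ give $\tilde J\le J(u)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmC}}]
\textbf{Step 1: the multiplier.} Let $(\bar c,\bar y,\bar\mu)\in\cA_{\bar\tau}$ be the point generated by $\bar u$, and let $\delta$ be as in \eqref{transversal}. Put $\pi(s)=|s|$ if $\bar\tau<T$, and $\pi(s)=s^+$ if $\bar\tau=T$. Given $(c,y,\mu)\in\cA_{\bar\tau}$, let
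\[
(c_\theta,y_\theta,\mu_\theta)=(1-\theta)(\bar c,\bar y,\bar\mu)+\theta(c,y,\mu)\in\cA_{\bar\tau}.
\]
Since $\mu$ is Lipschitz, for small $\theta$ we have
\[
\mu_\theta(t)\le\alpha+\theta(\mu(\bar\tau)-\alpha)-\tfrac\delta2(\bar\tau-t),\qquad0\le t\le\bar\tau ,
\]
with equality at $t=\bar\tau$ if $\bar\tau<T$. So Lemma \ref{realize} applies with $\delta/2$ and $\eps=\theta\pi(\mu(\bar\tau)-\alpha)$. The control $\bar u$ is optimal and $\gamma$ is locally Lipschitz. Hence
\[
\bar c+\gamma(\bar y)\le c_\theta+\gamma(y_\theta)+M\theta\pi(\mu(\bar\tau)-\alpha),
\]
with a constant $M$ independent of $(c,y,\mu)$. Dividing by $\theta$ and letting $\theta\to0$, we get
\[
c-\bar c+q(0)\cdot(y-\bar y)+M\pi(\mu(\bar\tau)-\alpha)\ge0\qquad\text{on }\cA_{\bar\tau}.
\]
Now $M\pi(s)$ is the maximum of $\nu s$ over $\nu\in[-M,M]$ if $\bar\tau<T$, and over $\nu\in[0,M]$ if $\bar\tau=T$. The minimax theorem gives one such $\nu$ for which
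\begin{equation}\label{lagrange}
c-\bar c+q(0)\cdot(y-\bar y)+\nu(\mu(\bar\tau)-\alpha)\ge0\qquad\text{on }\cA_{\bar\tau}.
\end{equation}
At the point $(\bar c,\bar y,\bar\mu)$, this forces $\nu(\bar\mu(\bar\tau)-\alpha)=0$. Thus \eqref{lagrange} is the identity \eqref{global} at $t=0$.

\textbf{Step 2: later times.} In this step $\V$ and $w$ refer to the horizon $\bar\tau$ and the terminal cost $\beta+\nu(\Phi-\alpha)$, and $\bar\bY=(\bar C^\nu,\bar Y)$. Fix $t$. Let $\xi=(\xi^0,\xi^1)$ be a selection of $\V(t,\bar X(t))$ with $\xi^0+q(t)\cdot\xi^1=w(t,\bar X(t),q(t))$. By convexity, $\bar\bY(t)+\theta(\xi-\bar\bY(t))$ is also a selection for $\theta\in(0,1)$. Let $(C^\theta,Y^\theta,Z^\theta)$ solve the BSDE on $[0,t]$, along $(\bar X,\bar u)$, with this terminal value. Lemma \ref{dpp}(ii) and Step 1 give
\[
C^\theta(0)+q(0)\cdot Y^\theta(0)\ge\bar C^\nu(0)+q(0)\cdot\bar Y(0).
\]
Apply \eqref{linear} with $e^0=0$ and $e=0$. The coefficients are the averages of $l_y,l_z,g_y,g_z$ over the segment from $(\bar Y,\bar Z)$ to $(Y^\theta,Z^\theta)$. If $\Gamma^\theta$ is the corresponding solution of \eqref{Gamma} with $\Gamma^\theta(0)=q(0)$, then
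\[
\E\big[\xi^0-\bar C^\nu(t)+\Gamma^\theta(t)\cdot(\xi^1-\bar Y(t))\big]\ge0 .
\]
As $\theta\to0$, the coefficients converge boundedly in measure to those of \eqref{adjoint}. So $\Gamma^\theta(t)\to q(t)$ in $L^2$, and
\[
\E\,w(t,\bar X(t),q(t))\ge\E[\bar C^\nu(t)+q(t)\cdot\bar Y(t)].
\]
By Lemma \ref{dpp}(i), the opposite inequality holds almost surely between the integrands. They are therefore equal almost surely. Continuity in $t$ completes the proof of (i).

\textbf{Step 3: the converse.} The hypothesis of (ii) is \eqref{lagrange}. If $\tau^u=\bar\tau$, then $\nu(\mu^u(\bar\tau)-\alpha)\le0$. With $(c,y)=\bY^{u,\bar\tau}(0)$, the convexity of $\gamma$ gives $J(u)-J(\bar u)\ge c-\bar c+q(0)\cdot(y-\bar y)\ge0$.
\end{proof}

In the first example the forward equation has no noise, yet \eqref{isaacs} is of second order and the best controls are random.

\begin{example}
Let $n=m=d=1$, $U=[-1,1]$, $x_0=0$ and $0<\alpha<T$. Take
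\[
f=u,\quad\sigma=0,\quad g=0,\quad\Psi(x)=\Phi(x)=x,\quad\beta=\gamma=0,\quad l=k-|z|,
\]
where $k>0$, and $L=1$. The running cost is concave in $z$. Put $\psi(s,a)=\int_0^s\E|a+W(r)|dr$, so that $\psi_s=|a|+\frac12\psi_{aa}$. For $S>0$ and $R\ge2$,
\[
\inf_z\max_{|\eta|\le R}\big\{-|z|-\eta z-\tfrac12S\eta^2\big\}=-\tfrac12S .
\]
Indeed, $\eta=-\sgn z$ gives the lower bound, and $z=S$ attains it. Substitution in \eqref{isaacs} and uniqueness now show that
\[
w^{\tau,0,\nu}(t,x,q)=(q+\nu)x-\nu\alpha+k(\tau-t)-\psi(\tau-t,q+\nu).
\]
Take $q=0$ and $\nu=-a$. We find that every control with terminal time $\tau\in(\alpha,T)$ costs at least
\[
m(\tau)=k\tau+\max_{a}\{a\alpha-\psi(\tau,a)\}.
\]
The maximizer $a>0$ solves $\psi_a(\tau,a)=\alpha$.

This bound is attained by $u(t)=\sgn(a+W(t))$. Indeed, $\mu^u(t)=\psi_a(t,a)$ is strictly increasing, so $\tau^u=\tau$. Moreover $Z(t)=\psi_{aa}(\tau-t,a+W(t))>0$, so
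\[
\E\int_0^\tau|Z|dt=\E[W(\tau)X^u(\tau)]=\psi(\tau,a)-a\alpha .
\]
In the same way, the least cost with terminal time $T$ is $kT-\psi(T,0)$, attained by $u=\sgn W$. The only other possible terminal time is $\alpha$. Its cost is $k\alpha$, which is at least $\inf m$ because $m(\tau)\le k\tau$. Therefore
\[
J^*=\min\Big\{\inf_{\alpha<\tau<T}m(\tau),\ \ kT-\tfrac23\sqrt{2/\pi}\,T^{3/2}\Big\}.
\]
\end{example}

\begin{example}\label{exquad}
Keep $U,x_0,f,\sigma,g$ and $\Psi$ as above. Let $T=\alpha=1$ and $\Phi=0$, so that $\alpha$ is regular and $\tau^u=1$ for every $u$. Take $l=z^2$, $\gamma(y)=2y^2$, and a smooth function $\beta$ with compact support that equals $-x^2$ on $[-1,1]$. All our assumptions hold, except that $l$ is not Lipschitz. For every control,
\[
C(0)=\operatorname{Var}X^u(1)-\E[X^u(1)^2]=-Y(0)^2 .
\]
So $\V(0,0)=\{(-y^2,y):|y|\le1\}$ is not convex, and $J^*=0$. Definition \eqref{defw} gives $w(0,0,q)=-1-|q|$. With the functions $w^{\tau,\lambda,\nu}$ defined in this way, the right side of \eqref{duality} equals $-1$. The estimate \eqref{short} fails here, because a lottery costs its variance however quickly it is drawn.
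\end{example}

\section{Conclusion}\label{sec5}

With Lipschitz coefficients and a compact control set, the Brownian filtration makes the closed attainable set of a controlled forward-backward system convex. The adjoint variable of the backward equation can then serve as a state, and the fixed horizon problem is governed by the scalar equation \eqref{isaacs}. Under Assumption \ref{A2}, this determines the value of the varying terminal time problem for almost every level. Under Assumption \ref{A3} as well, it gives a global optimality condition for transversal optimal controls.

We have not addressed the existence of optimal controls or the regularity of $w$. Random coefficients and unbounded control sets also remain to be treated. For costs that are quadratic in $Z$, Example \ref{exquad} shows that linear multipliers are not enough.

\begin{thebibliography}{99}

\bibitem{peng93} S. Peng. Backward stochastic differential equations and applications to optimal control. \emph{Appl. Math. Optim.}, 27:125--144, 1993.

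\bibitem{hu} M. Hu. Stochastic global maximum principle for optimization with recursive utilities. \emph{Probab. Uncertain. Quant. Risk}, 2, Paper No. 1, 2017.

\bibitem{peng92} S. Peng. A generalized dynamic programming principle and Hamilton--Jacobi--Bellman equation. \emph{Stochastics Stochastics Rep.}, 38:119--134, 1992.

\bibitem{bn} R. Buckdahn and T. Nie. Generalized Hamilton--Jacobi--Bellman equations with Dirichlet boundary and stochastic exit time optimal control problem. arXiv:1412.0730, 2014.

\bibitem{kmz} C. Karnam, J. Ma and J. Zhang. Dynamic approaches for some time-inconsistent optimization problems. \emph{Ann. Appl. Probab.}, 27:3435--3477, 2017.

\bibitem{st} H. M. Soner and N. Touzi. Dynamic programming for stochastic target problems and geometric flows. \emph{J. Eur. Math. Soc.}, 4:201--236, 2002.

\bibitem{iz} M. \.{I}\c{s}eri and J. Zhang. Set valued Hamilton--Jacobi--Bellman equations. arXiv:2311.05727, 2023.

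\bibitem{yang20} S. Yang. A varying terminal time structure for stochastic optimal control under constrained condition. \emph{Internat. J. Robust Nonlinear Control}, 30, 2020.

\bibitem{yang22} S. Yang. A varying terminal time mean-variance model. \emph{Systems Control Lett.}, 162, 2022.

\bibitem{wy} J. Wang and S. Yang. Stochastic maximum principle for recursive optimal control problems with varying terminal time. arXiv preprint, April 2023.

\bibitem{sy} J. Shi and S. Yang. Stochastic maximum principle for optimal control problem with varying terminal time and non-convex control domain. arXiv:2409.02491, 2024.

\bibitem{pfeiffer} L. Pfeiffer. Optimality conditions in variational form for non-linear constrained stochastic control problems. \emph{Math. Control Relat. Fields}, 10:493--526, 2020.

\bibitem{ptz} L. Pfeiffer, X. Tan and Y.-L. Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. \emph{SIAM J. Control Optim.}, 59:3231--3260, 2021.

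\bibitem{bei} B. Bouchard, R. Elie and C. Imbert. Optimal control under stochastic target constraints. \emph{SIAM J. Control Optim.}, 48:3501--3531, 2010.

\bibitem{bgmp} B. Bouchard, L. Gnecco Heredia, L. Moreau and K.-A. Pham. Optimal control with expectation constraint in a smooth boundary case. arXiv:2607.24114, 2026.

\bibitem{duw} B. Dumas, R. Uppal and T. Wang. Efficient intertemporal allocations with recursive utility. \emph{J. Econom. Theory}, 93:240--259, 2000.

\bibitem{mm} A. Marcet and R. Marimon. Recursive contracts. \emph{Econometrica}, 87:1589--1631, 2019.

\bibitem{ck} H. Cole and F. Kubler. Recursive contracts, lotteries and weakly concave Pareto sets. \emph{Rev. Econ. Dyn.}, 15:479--500, 2012.

\bibitem{skz} C. Shen, F. K\"ubler and Z. Zhou. Recursive contracts in non-convex environments. Preprint, 2025.

\bibitem{es} L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations. \emph{Indiana Univ. Math. J.}, 33:773--797, 1984.

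\bibitem{ppr} E. Pardoux, F. Pradeilles and Z. Rao. Probabilistic interpretation of a system of semi-linear parabolic partial differential equations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:467--490, 1997.

\bibitem{bdhps} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica. $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 108:109--129, 2003.

\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{cil} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\end{thebibliography}

\end{document}
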